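\documentclass[american]{article}
\usepackage[top=1in, bottom=1in, left=1.5in, right=1.5in]{geometry}

\usepackage[T1]{fontenc}
\usepackage[american]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\trianglerighteq}

\begin{document}
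\title{Arbitrary comparative statics of stable marriage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how the singles of a stable marriage market depend on its population. This part of the outcome is unique and continuous, yet we prove that it is close to arbitrary. Take finitely many compositions of entrants with the same excess of men over women, and prescribe which of $r$ incumbents are single at each. If entrants come in batches of $2r$, some one-to-one market with a large fixed set of incumbents follows the prescription. The batch size $2r$ is optimal. In assignment games among individuals, or when the excess may vary, some prescriptions need batches exponential in the number of entrant types. The proofs rest on an exact characterization of the finite records of populations and singles that a market with unobserved incumbents can generate. For divisible masses, it consists of one inequality for each nonnegative submodular function that vanishes on the empty and the full set of observations.
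\end{abstract}

\section{Introduction}

In the marriage market of \citet{GS62}, and in its extension by \citet{BB02} to divisible masses of agent types, preferences and a population determine a set of stable matchings. \citet{ST26} ask how this set moves with the population. They show that it is continuous exactly where it is a singleton, which is the generic case, and they relate its jumps elsewhere to the erratic behavior of discrete markets. This leaves open how regular the response to the population is when it does not jump.

We study the part of the outcome that never jumps: the mass of each type that stays single. Two restrictions on it are classical. Adding men cannot reduce the singles of any man type or raise the singles of any woman type, and one entrant changes the singles by one person. When entrants of one type \emph{replace} entrants of another, these facts give only a Lipschitz bound. Our main result is that little more is true. It is an analogue for matching of the Sonnenschein--Mantel--Debreu theorem \citep{Deb74}.

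\begin{thm*}
Fix finitely many compositions of entrants, all with the same excess of men over women. Prescribe in any way which of $r$ people are single at each composition. If entrants arrive in batches of $2r$ identical people, there is a Gale--Shapley market with fixed incumbents and fixed preferences in which every stable matching follows the prescription. No smaller batch size works for all prescriptions.
\end{thm*}

We are free to choose the incumbents and all preferences, and in general the number of incumbents must be exponential. The theorem has several extensions and consequences.

\paragraph*{Large responses.}
The effect need not be confined to a few people. Let there be $n$ entrant types, each with up to $K\geq2$ batches, and keep the excess fixed. The number of singles of an incumbent type can be any function of the composition, with a batch size within a factor $O(n^{2}\log K)$ of what the Lipschitz bound requires (Theorem \ref{thm:main}).

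\paragraph*{Exact restrictions.}
Suppose that we see the masses and the singles of some types at finitely many dates, and that all other types have constant masses. Theorem \ref{thm:char} gives a necessary and sufficient condition for some market to generate the record. It has one form for divisible masses and one for integer masses.

\paragraph*{Negative implications.}
Without assumptions on preferences, outcomes cannot be extrapolated across compositions with the same excess. If entrants come in pairs, a person's status at all of these compositions but one does not restrict her status at the last.

\paragraph*{Positive implications.}
Transfers restore regularity. In an assignment game among individuals with $N$ potential entrants, one person's status can be prescribed freely on at most $O(N^{2}\log N)$ sets of entrants, however many incumbents there are (Theorem \ref{thm:tu}). Without transfers this number is exponential in $N$. The polynomial bound also covers discrete marriage markets in which one side has identical preferences.

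\vspace{\baselineskip}
The classical comparative statics are due to \citet{KC82} and \citet{GS85}. For a fixed population, \citet{Bla84} shows that the stable matchings can form any finite distributive lattice, and \citet{Ech08} and \citet{ELSY13} study which matchings can be stable. Our question is closer to that of \citet{BM96}, who vary the endowments of an exchange economy.

Several of our tools come from circuit complexity. \citet{MS92} and \citet{Fed92} treat stable marriage as a network of nonexpansive gates. The duality between sorting operations and submodular functions in Theorem \ref{thm:char} is the one that \citet{RZ21} use for amortized comparator circuits. \citet{Raz92} bounds submodular complexity measures by averaging over random functions. His bound is a fractional relative of our Lemma \ref{lem:slice}, but averaging does not produce a market of indivisible people. Our construction encodes the input as a number twice and stores the truth table in one comparison, an idea that \citet{Ros97} uses for monotone real circuits.

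The model is in Section 2 and the exact restrictions are in Section 3. Section 4 proves the main theorem and its sharpness. Section 5 treats transfers.

\section{Model}

We follow \citet{ST26}, except that masses may be zero. A \textbf{market} has finite sets $M$ and $W$ of man and woman types. Each type strictly ranks the types of the other side and the option of staying single. A partner ranked above that option is acceptable, and the preference lists below show only acceptable partners. A \textbf{population} is a vector $p\in\R_{+}^{M\cup W}$. A \textbf{matching} at $p$ gives each pair a mass $Q_{m,w}\geq0$ and uses at most $p_{i}$ of each type $i$. The rest of $p_i$ is single.

\begin{defn}
A pair $(m,w)$ \textbf{blocks} $Q$ if $m$ has positive mass on an option worse than $w$, and $w$ has positive mass on an option worse than $m$. A matching is \textbf{stable} if it uses only mutually acceptable pairs and no pair blocks it. The set of stable matchings at $p$ is $f(p)$.
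\end{defn}

\begin{lem}[Existence and rural hospitals. \citealp{BB02}.]
\label{lem:rural}
The set $f(p)$ is nonempty, and all its members leave the same mass $s_{i}(p)$ of each type $i$ single.
\end{lem}

An integer population describes a Gale--Shapley market with $p_{i}$ individuals of type $i$, where ties between individuals of one type are broken in any way. Each stable matching of that market aggregates to an integer member of $f(p)$. So $s_{i}(p)$ counts the single individuals of type $i$ in every stable matching.

Put $\sigma_{i}=1$ for men and $\sigma_{i}=-1$ for women. Equal masses of the two sides are matched, so
\begin{equation}
\sum_{i}\sigma_{i}s_{i}(p)=\sum_{i}\sigma_{i}p_{i}.\label{eq:account}
\end{equation}

Let $E$ be a set of $n$ \textbf{entrant} types, on either side. A \textbf{composition} is a vector $z\in\Z_{+}^{E}$, and its \textbf{excess} is $\sum_{i}\sigma_{i}z_{i}$. Types whose masses are held fixed are \textbf{incumbents}.

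\begin{defn}
A \textbf{pattern} on a finite set $D$ of compositions is a list of functions $h_{1},\ldots,h_{r}:D\to\Z_{+}$, each assigned to a side. A market \textbf{displays} the pattern with \textbf{batch size} $c$ if its types are $E$ and some incumbents, the incumbents include types $1,\ldots,r$ on the assigned sides, and
\[
s_{j}=h_{j}(z)\qquad(j=1,\ldots,r)
\]
whenever the entrants have masses $cz$ with $z\in D$.
\end{defn}

\begin{example}
\label{exa:path}
There are four types of entrant men, numbered $1$ to $4$, and exactly two types enter. We want a given woman to be single when the entering pair is $\{1,2\}$, $\{2,3\}$ or $\{3,4\}$, and matched when it is $\{1,3\}$, $\{1,4\}$ or $\{2,4\}$.
\end{example}

\section{Structure of \texorpdfstring{$s(p)$}{s(p)}}

Let $T$ be a finite set of dates and $V$ a finite set of observed types. A \textbf{record} gives each $i\in V$ vectors $p_{i},s_{i}\in\R^{T}$ with $0\leq s_{i}\leq p_{i}$. A market \textbf{generates} the record if its types are $V$ and some incumbents, and at each date $t$ the masses $(p_{i}^{t})_{i\in V}$ lead to the singles $(s_{i}^{t})_{i\in V}$.

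A record is \textbf{saturated} if $s_{i}^{t}>0$ implies $p_{i}^{t}=\max_{\tau}p_{i}^{\tau}$. Any record can be saturated by raising $p_{i}^{t}$ and $s_{i}^{t}$ equally at the dates where $s_{i}^{t}>0$. Stability depends only on which masses are positive, so the two records are generated by the same markets. It is therefore enough to characterize saturated records.

We describe a vector by its level sets. Take a real vector space with one basis vector $\delta_{A}$ for each set $\emptyset\neq A\subsetneq T$, and put $\delta_{\emptyset}=\delta_{T}=0$. For $x\in\R^{T}$ define
\[
[x]=\int_{\R}\delta_{\{t:\,x^{t}>\theta\}}\,d\theta,\qquad\text{that is,}\qquad[x]_{A}=\Big(\min_{t\in A}x^{t}-\max_{t\notin A}x^{t}\Big)^{+}.
\]
This map is continuous, positively homogeneous, and unchanged when a constant is added to $x$. The coefficients of $[x]$ sum to $\osc x:=\max x-\min x$. The sets with positive coefficients form a chain, and
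\begin{equation}
x=(\min x)\one_{T}+\sum_{A}[x]_{A}\one_{A}.\label{eq:chain}
\end{equation}
This is the only way to write $x$ as a constant plus a nonnegative combination of indicators of a chain of proper nonempty sets.

Let $\C$ be the set of nonnegative combinations of the vectors
\[
\delta_{A}\qquad\text{and}\qquad\delta_{A}+\delta_{B}-\delta_{A\cup B}-\delta_{A\cap B}\qquad(A,B\subseteq T),
\]
and let $\C_{\Z}$ be the set of their nonnegative integer combinations. A \textbf{test function} is a function $F:2^{T}\to\R_{+}$ with $F(\emptyset)=F(T)=0$ that is submodular:
\[
F(A)+F(B)\geq F(A\cup B)+F(A\cap B).
\]
Its Choquet integral is $\hat{F}(x)=\sum_{A}[x]_{A}F(A)$. By Farkas' lemma, a vector $\alpha$ lies in $\C$ if and only if $\sum_{A}\alpha_{A}F(A)\geq0$ for every test function $F$.

The next lemma is the standard uncrossing argument.

\begin{lem}
\label{lem:levels}
For all $x,y\in\R^{T}$, the vector $[x]+[y]-[x+y]$ lies in $\C$. It lies in $\C_{\Z}$ if $x$ and $y$ are integer. It is zero if $x$ and $y$ are nondecreasing functions of one vector.
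\end{lem}
\begin{proof}
In the last case, the level sets of $x$ and $y$ together form a chain, and the claim follows from the uniqueness of \eqref{eq:chain}.

For integer $x$ and $y$, view $[x]+[y]$ as a multiset of sets. While two of its members are not nested, replace them by their union and intersection, discarding $\emptyset$ and $T$. Each step subtracts a generator of $\C_{\Z}$, preserves the sum of the indicators up to a constant, and strictly lowers the sum of $|A|\,|T\setminus A|$ over the members. The process ends at a chain, which must be $[x+y]$. The rational case follows by scaling. The real case follows by continuity, since $\C$ is closed.
\end{proof}

In particular, $\hat F$ is subadditive. The \textbf{balance} of a record is
\[
\Delta=\sum_{i\in V}\big([\sigma_{i}p_{i}]-[\sigma_{i}s_{i}]\big).
\]

\begin{thm}
\label{thm:char}
\leavevmode
\begin{enumerate}
\item[(i)] If a market generates a record, then $\Delta\in\C$. Equivalently,
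\begin{equation}
\sum_{i\in V}\hat{F}(\sigma_{i}s_{i})\leq\sum_{i\in V}\hat{F}(\sigma_{i}p_{i})\qquad\text{for every test function }F.\label{eq:law}
\end{equation}
If all masses are integers, then $\Delta\in\C_{\Z}$.
\item[(ii)] Every saturated record with $\Delta\in\C$ is generated by some market. If the record is integer and $\Delta\in\C_{\Z}$, the incumbents can be given integer masses.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (i)]
Choose a stable matching $Q^{t}$ at each date, integer if the masses are integer. For a mutually acceptable pair $e=(m,w)$, let $a_{e}^{t}$ be the mass of $m$ on $w$ or worse options. Let $b_{e}^{t}$ be the mass of $w$ on $m$ or worse options. Put $a_{e}'=a_{e}-Q_{e}$ and $b_{e}'=b_{e}-Q_{e}$, as vectors in $\R_{+}^{T}$.

Since $e$ never blocks, $a_{e}'$ and $b_{e}'$ are never positive at the same date. Hence $a_{e}'=\max(a_{e}-b_{e},0)$ and $-b_{e}'=\min(a_{e}-b_{e},0)$. By Lemma \ref{lem:levels},
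\[
[a_{e}]-[a_{e}']+[-b_{e}]-[-b_{e}']=[a_{e}]+[-b_{e}]-[a_{e}-b_{e}]\in\C.
\]
Sum over $e$. Along the mutually acceptable partners of $m$, in order of preference, the first $a_{e}$ is $p_{m}$, each $a_{e}'$ is the next $a_{e}$, and the last $a_{e}'$ is $s_{m}$. The same holds for women. So the sum telescopes to
\[
\sum_{i\in M\cup W}\big([\sigma_{i}p_{i}]-[\sigma_{i}s_{i}]\big)\in\C.
\]
A type outside $V$ has $[\sigma_{i}p_{i}]=0$ and $[\sigma_{i}s_{i}]\in\C$. Thus $\Delta\in\C$. With integer masses, every step holds in $\C_{\Z}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Write
\begin{equation}
\Delta=\sum_{g}\lambda_{g}\big(\delta_{A_{g}}+\delta_{B_{g}}-\delta_{A_{g}\cup B_{g}}-\delta_{A_{g}\cap B_{g}}\big)+\sum_{A}\mu_{A}\delta_{A},\label{eq:decomp}
\end{equation}
with nonnegative coefficients, integer in the integer case. We build a market together with a matching $Q^{t}$ for each date.

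\emph{Relays and couriers.} A relay is an incumbent woman type. A courier is an incumbent man type with a label $A\subseteq T$. He lists his home relay first, followed by at most one other woman type, his destination. In $Q^{t}$ he is entirely at home if $t\notin A$ and entirely away if $t\in A$. Away means at his destination, or single if he has none. A courier with label $T$ is never at home, so we allow him to have no home.

The labels of a relay's own couriers will form a chain. Her mass is their total mass, and she ranks them with smaller labels first. All other men who list her are her visitors, and she ranks them above her own couriers. Ties that are not resolved below are broken arbitrarily.

Let $x\in\R_{+}^{T}$. A relay \emph{sends} $x$ if her own couriers correspond to the terms of \eqref{eq:chain}, with those labels and masses. Her mass is then $\max x$, and mass $x^{t}$ of her couriers is away at date $t$. A woman type \emph{receives} $x$ if she is the destination of one courier for each term of \eqref{eq:chain}.

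\emph{The market.} It has four kinds of parts.
\begin{enumerate}
\item An observed man $m$ lists only a relay $v_{m}$, who sends $p_{m}$ and receives $s_{m}$. She ranks $m$ last among her visitors. In $Q^{t}$ she takes mass $p_{m}^{t}-s_{m}^{t}$ of $m$.
\item For an observed woman $w$, put $K=\max p_{w}$. She lists only an incumbent man $u_{w}$ of mass $K$, whose list is $v_{w}\succ w\succ v_{w}'$. Here $v_{w}$ is an incumbent woman of mass $K$ who receives $K-s_{w}$ and lists $u_{w}$ after those couriers. The type $v_{w}'$ is a relay who sends $K-p_{w}$. In $Q^{t}$, the masses of $u_{w}$ on his three partners are $s_{w}^{t}$, $p_{w}^{t}-s_{w}^{t}$ and $K-p_{w}^{t}$.
\item For each $g$, a relay receives $\lambda_{g}\one_{A_{g}}$ and $\lambda_{g}\one_{B_{g}}$, and sends their sum.
\item For each $\emptyset\neq A\subsetneq T$ there is one more relay, the hub of $A$. She is the destination of all couriers with label $A$ sent in parts 1--3. She is the home of all couriers with label $A$ received in parts 1--3, and of one further courier with label $A$, mass $\mu_{A}$ and no destination.
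\end{enumerate}
Couriers with label $T$ have no destination if they are sent, and no home if they are received.

\emph{Feasibility.} The coefficient of $\delta_A$ in \eqref{eq:decomp} says that the visitors of the hub of $A$ have the same total mass as her own couriers. So at every relay and every date, the mass of visitors present equals the mass of her own couriers who are away. Each $v_{w}$ is also exactly full. Thus $Q^{t}$ is a matching, no incumbent woman is single, and the observed types have singles $s^{t}$.

\emph{Stability.} A courier at home has his first choice. A courier who is away at $t$ could only block with his home. She holds only visitors and own couriers whose labels omit $t$. Those labels are smaller than his, so she does not block.

An observed man $m$ can block only if $s_{m}^{t}>0$. Then $p_{m}^{t}=\max p_{m}$ by saturation, so all of $v_{m}$'s own couriers are away and she holds nobody worse than $m$.

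Finally, $u_{w}$ does not block with $v_{w}$, who ranks him last, or with $v_{w}'$, whom he ranks last. He blocks with $w$ only if $s_{w}^{t}>0$ and $K-p_{w}^{t}>0$, which saturation excludes. So each $Q^{t}$ is stable, and by Lemma \ref{lem:rural} the market generates the record.
\end{proof}

The case of two dates gives the classical restrictions.

\begin{cor}
\label{cor:two}
In any market, and for any populations $p$ and $p'$,
\[
\sum_{i}\big(\sigma_{i}(s_{i}(p)-s_{i}(p'))\big)^{+}\leq\sum_{i}\big(\sigma_{i}(p_{i}-p_{i}')\big)^{+}.
\]
In particular, $\|s(p)-s(p')\|_{1}\leq\|p-p'\|_{1}$.
\end{cor}
\begin{proof}
Observe all types at $T=\{p,p'\}$, and apply \eqref{eq:law} with $F(\{p\})=1$ and $F(\{p'\})=0$. For the second claim, exchange $p$ and $p'$ and add.
\end{proof}

\section{Arbitrary responses}

Our main theorem says that when the excess is fixed, the inequalities on more than two dates cost only a small factor in the batch size.

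\begin{thm}
\label{thm:main}
Let $D$ be a finite set of compositions of $n$ entrant types, all with the same excess. Let $h_{1},\ldots,h_{r}$ be any pattern on $D$, and let $c$ be a positive integer. Some market with integer masses displays the pattern with batch size $c$ if either of the following holds.
\begin{enumerate}
\item[(a)] $c\geq2\sum_{j}\osc h_{j}$.
\item[(b)] $c\geq(6L+2)\,n\sum_{j}\Lambda_{j}$, where $L\geq0$ and $\Lambda_{j}\geq1$ are integers such that $D\subseteq\{0,\ldots,2^{L}\}^{E}$ and
\[
|h_{j}(z)-h_{j}(z')|\leq\Lambda_{j}\|z-z'\|_{\infty}\qquad\text{for all }z,z'\in D.
\]
\end{enumerate}
\end{thm}

Part (a) with $\{0,1\}$-valued functions is the positive statement in the introduction. To assess part (b), note that at a fixed excess Corollary \ref{cor:two} forces
\[
|h_{j}(z)-h_{j}(z')|\leq\tfrac{c}{2}\|z-z'\|_{1}\leq\tfrac{cn}{2}\|z-z'\|_{\infty}.
\]
So for $r=1$, part (b) with the smallest admissible $\Lambda_1$ is within a factor $O(n^{2}(L+1))$ of the smallest possible batch size.

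\subsection{Proof of Theorem \ref{thm:main}}

The plan is as follows. We first build a market in which one woman's status is an arbitrary function of who enters. Theorem \ref{thm:char}(i) turns this market into a relation in $\C_{\Z}$. We combine such relations, and Theorem \ref{thm:char}(ii) turns the result back into a market.

\begin{lem}
\label{lem:ladder}
Let $1\leq k\leq N$, and let $h$ be any $\{0,1\}$-valued function on the $k$-subsets of $\{1,\ldots,N\}$. There is a market of individuals, with potential entrant men $m_{i}^{0},m_{i}^{1}$ for $1\leq i\leq N$ and an incumbent woman $w_{0}^{1}$, that has the following property. If $|X|=k$ and the men $m_{i}^{0},m_{i}^{1}$ with $i\in X$ enter, then every entrant is matched, and $w_{0}^{1}$ is matched if and only if $h(X)=1$.
\end{lem}
\begin{proof}
\emph{Step 1: a market with wages.} We first let a pair choose among several contracts, as in \citet{CK81}. A contract names a man, a woman, and a wage $v\in\{0,1,\ldots,2^{N+1}\}$ that he pays her. Each person signs at most one contract and prefers any of their contracts to none.

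There are two ladders, $\ell=0$ and $\ell=1$. Ladder $\ell$ has incumbent women $w_{0}^{\ell},\ldots,w_{k}^{\ell}$. There is also one incumbent man $b$. Put $a(X)=\sum_{i\in X}2^{i}$, and note that $a(X)$ determines $X$. Preferences are strict and are as follows.
\begin{itemize}
\item Man $m_{i}^{\ell}$ can contract with each $w_{j}^{\ell}$ at each wage $v$. He ranks contracts by $j2^{i}-v$, and breaks ties toward larger $j$.
\item Man $b$ can contract with $w_{k}^{0}$ and $w_{k}^{1}$ at each wage. He prefers lower wages. At the wage $a(X)$ he prefers $w_{k}^{h(X)}$, for each $k$-subset $X$. His other ties are broken arbitrarily.
\item Each woman prefers higher wages. At equal wages she prefers $b$, and then entrants with larger index $i$.
\end{itemize}

Let $X=\{i_{1}<\cdots<i_{k}\}$ enter. Put $v_{0}=0$ and $v_{j}=2^{i_{1}}+\cdots+2^{i_{j}}$, so that $v_{k}=a(X)$. On ladder $\ell=h(X)$, match $b$ with $w_{k}^{\ell}$ and match $m_{i_{q}}^{\ell}$ with $w_{q-1}^{\ell}$ for $1\leq q\leq k$. On the other ladder, match $m_{i_{q}}^{\ell}$ with $w_{q}^{\ell}$ and leave $w_{0}^{\ell}$ single. Every matched woman with index $j$ is paid $v_{j}$.

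We check that no contract is strictly preferred by both its parties. A woman with index $j$ would need a wage of at least $v_{j}$. Among such contracts, $b$ already has his favorite. For the man $m_{i_{q}}^{\ell}$, put $U(j)=j2^{i_{q}}-v_{j}$. Then
\[
U(j)-U(j-1)=2^{i_{q}}-2^{i_{j}},
\]
so $U$ is maximized exactly at $j=q-1$ and $j=q$. He holds one of these two contracts. The only candidate for a block is the other one, at wage exactly $v_{j}$. If he holds position $q$, he prefers it to position $q-1$ by his tie-breaking rule. If he holds position $q-1$, then $w_{q}^{\ell}$ is paid the same wage by $m_{i_{q+1}}^{\ell}$ or by $b$, whom she prefers. So the outcome is stable. All entrants are matched in it, and $w_{0}^{1}$ is matched exactly when $h(X)=1$.

\emph{Step 2: removing the wages.} We replace contracts by auxiliary agents, in the manner of \citet{CF05}. For each contract $e$ between $m$ and $w$, add incumbent men $y,y'$ and incumbent women $u,u'$ with the following lists, best at the top.
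\begin{center}
\begin{tabular}{cccc}
$y$ & $y'$ & $u$ & $u'$\\
\hline
$u$ & $u'$ & $y'$ & $y$\\
$w$ & $u$ & $m$ & $y'$\\
$u'$ &  & $y$ & \\
\end{tabular}
\end{center}
In their own lists, $m$ replaces $e$ by $u$, and $w$ replaces $e$ by $y$. The result is an ordinary marriage market. Extend the outcome of Step 1 to it as follows.
\begin{itemize}
\item If $e$ is signed, match $(m,u)$, $(y,w)$ and $(y',u')$. Then $y'$ has his first choice, and the only woman whom $y$ prefers is $u$, who prefers $m$.
\item If $e$ is unsigned and $m$ is absent or does not prefer $e$, match $(y,u)$ and $(y',u')$. Both new men have their first choices, and $m$ does not block with $u$.
\item If $e$ is unsigned and $m$ prefers it, then $w$ does not prefer it. Match $(y,u')$ and $(y',u)$. Both new women have their first choices, and $w$ does not block with $y$.
\end{itemize}
Every mutually acceptable pair belongs to one of these groups, so the matching is stable. By Lemma \ref{lem:rural}, all stable matchings have the same singles.
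\end{proof}

The four agents added for each contract form the two-by-two market with which \citet{ST26} illustrate discontinuity. The function $h$ enters only through the preference list of $b$.

\begin{example}
In Example \ref{exa:path}, the first three pairs have $a(X)=6,12,24$ and the other three have $a(X)=10,18,20$. Let $b$ prefer ladder $0$ at the first three wages and ladder $1$ at the others. Then $w_{0}^{1}$ is single at exactly the required pairs.
\end{example}

Write $\alpha\dom\beta$ if $\alpha-\beta\in\C_{\Z}$. This relation is transitive and is preserved by sums. Every integer vector $x$ has $[x]\dom0$.

\begin{lem}
\label{lem:slice}
Let $x_{1},\ldots,x_{n}\in\Z^{T}$ have a constant sum. Let $y\in\Z^{T}$, and suppose that $y^{t}$ depends only on $(x_{1}^{t},\ldots,x_{n}^{t})$. Then
\[
2(\osc y)\sum_{i}[x_{i}]\dom[y].
\]
\end{lem}
\begin{proof}
The vector $[y]$ is a sum of $\osc y$ terms $\delta_{A}$, where each $A$ is a proper nonempty level set of $y$. It suffices to show $2\sum_{i}[x_{i}]\dom\delta_{A}$ for each of them.

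Write $\sum_{i}[x_{i}]=\delta_{S_{1}}+\cdots+\delta_{S_{N}}$ by listing the level sets of each $x_{i}$ with multiplicity. Put $X(t)=\{q:t\in S_{q}\}$. By \eqref{eq:chain}, the set $X(t)$ determines every $x_{i}^{t}$, and hence determines whether $t\in A$. Its size is $k=\sum_{i}(x_{i}^{t}-\min x_{i})$, which does not depend on $t$. Since $y$ is not constant, $k\geq1$.

Apply Lemma \ref{lem:ladder} to a function $h$ with $h(X(t))=\one_{A}(t)$, and let $X(t)$ enter at date $t$. Observe the entrants and $w_{0}^{1}$. The men $m_{q}^{0}$ and $m_{q}^{1}$ have masses $\one_{S_{q}}$ and no singles. The woman has mass $1$ and singles $1-\one_{A}$. The balance is $2\sum_{q}\delta_{S_{q}}-\delta_{A}$, and it lies in $\C_{\Z}$ by Theorem \ref{thm:char}(i).
\end{proof}

For part (b) we apply this lemma once at each dyadic scale. For a list $x=(x_{1},\ldots,x_{n})$ of vectors in $\Z^{T}$, put
\[
B(x)=\sum_{i}\big([x_{i}]+[-x_{i}]\big).
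\]

\begin{lem}
\label{lem:scales}
Let $L\geq0$ and $\Lambda\geq1$ be integers. Suppose that $\osc x_{i}\leq2^{L}$ for all $i$, and that $H:\Z^{n}\to\Z$ is $\Lambda$-Lipschitz in the supremum norm. Then
\[
(6L+2)\Lambda\,B(x)\dom[H(x)].
\]
\end{lem}
\begin{proof}
The $2n$ vectors $\pm x_{i}$ sum to zero. So Lemma \ref{lem:slice} gives
\begin{equation}
2(\osc y)B(x)\dom[y]\qquad\text{for every integer function }y\text{ of }x.\label{eq:double}
\end{equation}
If $L=0$, then $\osc H(x)\leq\Lambda$ and we are done.

Let $L\geq1$. Put $x'=\lfloor x/2\rfloor$ and $x''=\lceil x/2\rceil$, entry by entry. Each $x_{i}'$ and $x_{i}''$ has oscillation at most $2^{L-1}$. Also $x=x'+x''$, and the last part of Lemma \ref{lem:levels} gives $B(x)=B(x')+B(x'')$.

Define $G(u)=\lfloor H(2u)/2\rfloor$. This function is $\Lambda$-Lipschitz on $\Z^{n}$, because rounding down preserves an integer bound on a difference. Both $2x'$ and $2x''$ are within distance $1$ of $x$. Hence the remainder
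\[
y=H(x)-G(x')-G(x'')
\]
takes values in $[-\Lambda,\Lambda+1]$, and $\osc y\leq3\Lambda$. By \eqref{eq:double}, induction on $L$, and Lemma \ref{lem:levels},
\[
6\Lambda B(x)+(6L-4)\Lambda\big(B(x')+B(x'')\big)\dom[y]+[G(x')]+[G(x'')]\dom[H(x)].
\]
The left side equals $(6L+2)\Lambda B(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $T=D$. Define $x_{i}\in\Z^{T}$ by $x_{i}^{z}=\sigma_{i}z_{i}$ for $i\in E$. These vectors have a constant sum. Consider the record in which entrant $i$ has mass $cz_{i}$ and no singles, and type $j$ has constant mass $\max(1,\max h_{j})$ and singles $h_{j}(z)$. It is integer and saturated. Its balance is
\[
\Delta=c\sum_{i\in E}[x_{i}]-\sum_{j}[\sigma_{j}h_{j}].
\]
By Theorem \ref{thm:char}(ii), we need only show that $\Delta\in\C_{\Z}$.

In case (a), apply Lemma \ref{lem:slice} to each $\sigma_{j}h_{j}$ and add.

In case (b), the function
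\[
H_{j}(u)=\min_{z\in D}\big(\sigma_{j}h_{j}(z)+\Lambda_{j}\|u-x^{z}\|_{\infty}\big)
\]
is integer and $\Lambda_{j}$-Lipschitz on $\Z^{n}$, and $H_{j}(x)=\sigma_{j}h_{j}$. Since $-x_{i}$ and $\sum_{i'\neq i}x_{i'}$ differ by a constant, Lemma \ref{lem:levels} gives $\sum_{i'\neq i}[x_{i'}]\dom[-x_{i}]$. Therefore $n\sum_{i}[x_{i}]\dom B(x)$. Apply Lemma \ref{lem:scales} to each $H_{j}$ and add.
\end{proof}

\begin{rem}
The patterns persist where the stable matching is unique. Among positive populations, $f$ is single-valued and continuous off a finite union of hyperplanes \citep{BB02,ST26}. Add one small generic positive vector to all the populations in Theorem \ref{thm:main}. Then $f$ is continuous at each of them. By Corollary \ref{cor:two}, the singles move by at most the $\ell_1$ norm of that vector.
\end{rem}

\begin{rem}
The market in Lemma \ref{lem:ladder} has $O(Nk2^{N})$ people. For $k=\lfloor N/2\rfloor$ an exponential size is unavoidable. There are $2^{\binom{N}{k}}$ functions $h$, but only $2^{O(I^{2}\log I)}$ markets with at most $I$ people.
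\end{rem}

\subsection{Sharpness}

Corollary \ref{cor:two} leaves room for half the batch size of Theorem \ref{thm:main}(a). The factor $2$ is nevertheless the right one, even if masses are divisible.

\begin{prop}
\label{prop:sharp}
Fix positive integers $k,R_{1},\ldots,R_{r}$, and sides for the types $1,\ldots,r$. Put $R=\sum_{j}R_{j}$. Let $D$ be the set of $\{0,1\}$-compositions in which exactly $k$ of $2k$ man types enter. There is a pattern on $D$ with $\osc h_{j}=R_{j}$ that no market displays with a real batch size $c<(2-1/k)R$. In particular, if $k>R$, an integer batch size must be at least $2R$.
\end{prop}
\begin{proof}
Identify $T=D$ with the $k$-subsets of $\{1,\ldots,2k\}$, and put $d=|T|/2=\binom{2k-1}{k}$. Let $U$ be the quotient of $\R^{2k}$ by the constant vectors, and let $u_{1},\ldots,u_{2k}\in U$ be the images of the standard basis. To each $X\in T$ attach the exterior product $\bigwedge_{i\in X}u_{i}$. Let $\rho(A)$ be the rank of the vectors attached to $A\subseteq T$. Then $\rho$ is submodular and $\rho(T)=\dim\bigwedge^{k}U=d$.

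Permutations of $\{1,\ldots,2k\}$ preserve $\rho$ and act transitively on $T$. So a uniformly random image of a basis is a basis that contains each $X$ with probability $1/2$. Hence $\rho(A)\geq|A|/2$ for all $A$, and
\[
F(A)=\rho(A)-|A|/2
\]
is a test function. By the partition theorem of \citet{Edm65}, a finite family of vectors in which every subfamily $A$ has rank at least $|A|/2$ is a union of two independent subfamilies. Thus $T$ splits into two bases $P$ and $P'$, and $F(P)=F(P')=d/2$.

The set $S_{i}=\{X:i\in X\}$ has $d$ elements. Its vectors lie in $u_{i}\wedge\bigwedge^{k-1}U$, which has dimension $\binom{2k-2}{k-1}=dk/(2k-1)$. So $F(S_{i})\leq d/(4k-2)$.

Let $h_{j}=R_{j}\one_{P}$ if $j$ is a man and $h_{j}=R_{j}\one_{P'}$ if $j$ is a woman. In both cases $\sigma_{j}h_{j}$ is $R_{j}\one_{P}$ plus a constant. Suppose that a market displays this pattern with batch size $c$, and apply \eqref{eq:law} with all its types observed. The types $1,\ldots,r$ contribute $RF(P)$ to the left side. By \eqref{eq:account}, the vectors $\sigma_{i}s_{i}$ of the remaining types sum to $R\one_{P'}$ plus a constant. By subadditivity they contribute at least $RF(P')$. Therefore
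\[
Rd\leq c\sum_{i=1}^{2k}F(S_{i})\leq\frac{ckd}{2k-1}.\qedhere
\]
\end{proof}

\begin{example}
For $k=2$, the two triples of pairs in Example \ref{exa:path} are both bases. That pattern therefore needs $c\geq3/2$. It can be displayed when entrants come in twos, but not when they come singly, although no comparison of two dates rules that out.
\end{example}

The fixed excess also matters. When only men enter, Corollary \ref{cor:two} requires the singles of a man type to be nondecreasing in the composition. Some nondecreasing patterns need very large batches. We use a lower bound on the rank measure of \citet{Raz90}, which \citet{RPRC16} applied to comparator circuits.

\begin{lem}[Rank measure. \citealp{PR17}.]
\label{lem:rank}
There is $\alpha>0$ such that the following holds for infinitely many $n$. There are a nondecreasing $h:\{0,1\}^{n}\to\{0,1\}$ and a nonzero real matrix $Z$, with rows indexed by $h^{-1}(1)$ and columns by $h^{-1}(0)$, such that
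\[
\rank Z\geq2^{\alpha n}\max_{i}\rank Z_{i}.
\]
Here $Z_{i}$ keeps the rows with $z_{i}=1$ and the columns with $z_{i}=0$.
\end{lem}

\begin{prop}
Let $h$ be as in Lemma \ref{lem:rank}, and let the entrants be $n$ man types. If a market, even with divisible masses, displays $h$ on $D=\{0,1\}^{n}$ as the singles of a man type, then its batch size is at least $2^{\alpha n}/n$.
\end{prop}
\begin{proof}
For $A\subseteq T=D$, let $F(A)$ be the rank of the submatrix of $Z$ with the rows in $A$ and the columns outside $A$. Then $F\geq0$ and $F(\emptyset)=F(T)=0$. Attach to each $z\in h^{-1}(1)$ its row of $Z$, and to each $z\in h^{-1}(0)$ the unit vector of its column. The vectors attached to $A$ have rank $F(A)+|A\cap h^{-1}(0)|$, so $F$ is submodular. Now \eqref{eq:law} gives
\[
\rank Z=F(h^{-1}(1))\leq c\sum_{i}F(\{z:z_{i}=1\})=c\sum_{i}\rank Z_{i}.\qedhere
\]
\end{proof}

\section{Markets with transfers}

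An \textbf{assignment game} has finitely many individual men and women, a surplus $\Phi_{m,w}\in\R$ for each pair, and surplus zero for singles. The matchings that occur in its stable outcomes are exactly those that maximize total surplus \citep{SS71}.

Fix $N$ potential entrants and a family $D$ of subsets of them. A class of markets \textbf{shatters} $D$ if for every $\mathcal{A}\subseteq D$ it contains a market, with fixed incumbents including a person $i^{*}$, that has the following property. When $X\in D$ enters, $i^{*}$ is matched in every stable outcome if and only if $X\in\mathcal{A}$.

By Lemma \ref{lem:ladder}, marriage markets with $N=2n$ potential entrants shatter a family of $\binom{n}{\lfloor n/2\rfloor}$ sets. Assignment games shatter only families of polynomial size.

\begin{thm}
\label{thm:tu}
If assignment games, with any number of incumbents, shatter a family $D$ of subsets of $N$ potential entrants, then
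\[
|D|\leq2(N^{2}+2N+2)\log_{2}\big(4e(N+1)\big).
\]
\end{thm}

The proof summarizes the incumbents in a small matrix and then counts sign patterns, as in \citet{GJ95}. We use the theorem of \citet{War68}: $q$ real polynomials of degree at most $d$ in $\nu\leq q$ variables take at most $(4edq/\nu)^{\nu}$ sign patterns without zeros.

\begin{proof}
Fix a game. Choose algebraically independent reals $\xi_{m,w}$. For $\lambda>0$ put
\[
S_{m,w}=\xi_{m,w}e^{\lambda\Phi_{m,w}/2},\qquad G=\begin{pmatrix}I & S\\
-S^{\top} & I
\end{pmatrix}.
\]
For a set $Y$ of people, let $G_{Y}$ be the principal submatrix on $Y$, and let $\val(Y)$ be the largest surplus of a matching within $Y$. By the Cauchy--Binet formula,
\[
\det G_{Y}=\sum_{A,B}(\det S_{A,B})^{2},
\]
where $A$ and $B$ range over equally large sets of men and women in $Y$. The empty sets contribute $1$, so $\det G_{Y}>0$. Distinct matchings of $A$ with $B$ give distinct monomials in $\xi$, so the leading terms of $\det S_{A,B}$ do not cancel. Hence, as $\lambda\to\infty$,
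\[
\det G_{Y}=(C_{Y}+o(1))\,e^{\lambda\val(Y)}\qquad\text{with }C_{Y}>0.
\]

Let $J$ be the set of incumbents other than $i^{*}$. When $X$ enters, $i^{*}$ is matched in every optimal matching if and only if $\val(J\cup X\cup\{i^{*}\})>\val(J\cup X)$. Let $H$ be the Schur complement of $G_{J}$ in $G$. It is indexed by the potential entrants and $i^{*}$, and $\det G_{J\cup Y}=\det G_{J}\det H_{Y}$ for each set $Y$ of these people. So the ratio $\det H_{X\cup\{i^{*}\}}/\det H_{X}$ tends to infinity if $i^{*}$ is always matched at $X$, and stays bounded otherwise.

Choose $\theta$ above the limits of all the bounded ratios, and then take $\lambda$ large. For every $X\in D$, the number
\[
\det H_{X\cup\{i^{*}\}}-\theta\det H_{X}
\]
is positive if $i^{*}$ is always matched at $X$, and negative otherwise. These are $|D|$ polynomials of degree at most $N+1$ in the $\nu=(N+1)^{2}+1$ variables $(H,\theta)$. The polynomials do not depend on the game.

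Put $\kappa=|D|/\nu$. If $\kappa<4$, the claimed bound holds. Otherwise Warren's theorem gives $2^{|D|}\leq(4e(N+1)\kappa)^{\nu}$. Since $\kappa\leq2^{\kappa/2}$ for $\kappa\geq4$, we get $2^{\kappa/2}\leq4e(N+1)$, which is the claim.
\end{proof}

\begin{cor}
Let exactly $\lfloor n/2\rfloor$ of $n$ man types enter, each with one batch. Some $\{0,1\}$-valued pattern for one incumbent needs batch size at least $2^{n/2-O(\log n)}$ in an assignment game. In a marriage market, batch size $2$ suffices for all such patterns.
\end{cor}
\begin{proof}
Suppose that every pattern occurs in an assignment game with batch size at most $c$. Pad smaller batches to size $c$ with men whose surpluses are all negative. Theorem \ref{thm:tu} with $N=cn$ gives $\binom{n}{\lfloor n/2\rfloor}=O(c^{2}n^{2}\log(cn))$, which proves the first claim. The second is Theorem \ref{thm:main}(a).
\end{proof}

\begin{rem}
Theorem \ref{thm:tu} also applies to marriage markets of individuals in which all men have the same preferences. Order the mutually acceptable pairs first by the common ranking of the women, and then by each woman's list. The unique stable matching takes available pairs in this order. It is also the unique optimal matching when the $q$th pair has surplus $2^{-q}$ and all other pairs have negative surplus.
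\end{rem}

\section{Conclusion}

The singles of a marriage market vary continuously with the population, and Theorem \ref{thm:char} lists every restriction on finitely many observations of them when incumbents are unobserved. At a fixed excess of men over women these restrictions are weak. Any pattern for $r$ people occurs with batches of $2r$, and that batch size cannot be lowered in general. Among indivisible agents, this freedom disappears when utility is transferable.

Our results concern who is single, and they do not prescribe who marries whom. We also do not know whether the logarithmic factor in Theorem \ref{thm:main}(b) is needed.

\end{document}
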